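# Doubly exponential thresholds for maximizing a logistic population on a network of patches

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a logistic population on a connected, unweighted, undirected network of $N$ patches, and distribute one unit of resources so as to maximize the total population at equilibrium. The optimal choice of patches stabilizes as the diffusion rate $\delta$ tends to zero. We construct networks of bounded degree on which it has not yet stabilized at $\delta=2^{-2^{cN}}$, and we prove that this is optimal apart from the constant $c$. In a variant with unbounded degrees, the late switch moves all but $O(1/N)$ of the resources. We also determine the connected regular networks on which a single enriched patch is optimal for every $\delta$. They are the complete multipartite graphs whose parts have a common size $1$, $2$ or $3$.

**Keywords** Patch model · Total population · Resource allocation · Small diffusion · Quantifier elimination

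**Mathematics Subject Classification** 92D25 · 90C26 · 05C35 · 14P10

## 1 Introduction

Dispersal allows a population in a heterogeneous habitat to exceed the total carrying capacity (Lou 2006), and the excess depends on where the resources are placed. The best placement is usually sought in a limit of slow or fast dispersal. We ask how slow dispersal must be before the answer found in the limit is correct. We also ask on which habitats one enriched patch is best at every dispersal rate.

Let $G$ be a connected simple graph on a set $\Omega$ of $N\ge2$ patches, and write $i\sim k$ for adjacency. Given resources $x_i\ge0$ with total $|x|:=\sum_i x_i=m>0$ and a diffusion rate $\delta>0$, consider

$$\frac{dv_i}{dt}=v_i(x_i-v_i)+\delta\sum_{k\sim i}(v_k-v_i),\qquad i\in\Omega. \tag{1.1}$$

This system has a unique positive equilibrium $u$, which is globally stable (Lu and Takeuchi 1993). It satisfies

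$$u_i(u_i-x_i+\delta d_i)=\delta(Au)_i, \tag{1.2}$$

where $A$ is the adjacency matrix and $d_i$ is the degree of $i$. A *maximizer* is a distribution $x$ of total $m$ at which $U(x,\delta):=\sum_i u_i$ attains its global maximum. Patch $i$ is *enriched* if $x_i>0$.

Nagahara, Lou and Yanagida (2021) studied this problem on a path. For large $\delta$ the resources go to an end patch. For small $\delta$, among distributions whose positive entries are bounded below, they obtained a pattern that enriches roughly every third patch. For two patches they proved that concentration is optimal at every $\delta$. They raised the questions of how maximizers switch as $\delta$ varies, what happens on other networks, and whether the two-patch theorem extends to complete graphs.

The complete graph was studied by Liang and Zhang (2021). Nguyen et al. (2022) treated stream networks in a model with fixed carrying capacities. For the reaction–diffusion analogue, see Mazari et al. (2020, 2022) and Mazari and Ruiz-Balet (2021) on concentration and fragmentation, and Heo and Lee (2025) on intervals with few resources. We know of no earlier upper or lower estimate for the small-diffusion threshold on general networks.

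We determine the worst-case size of this threshold up to a constant in the top exponent. The proof sets the terms of order $\delta^{1/2}$ and $\delta^{3/4}$, which Nagahara et al. (2021) computed on paths, against each other. The first prefers one design by a doubly exponentially small margin, and the second prefers another.

The margin is produced by repeated squaring. This device is familiar from Khachiyan's example in semidefinite programming (Pataki and Touzov 2021), and similar decay occurs in lattices without linear coupling (English and Pego 2005). Here it has to be realized by an unweighted graph and to survive global optimization over all distributions.

## 2 Main results

Since $U(\lambda x,\lambda\delta)=\lambda U(x,\delta)$, only the ratio $\delta/m$ matters. We state the results for $m=1$.

**Theorem 1** (A late switch) *There are absolute constants $c,C>0$ such that, for every sufficiently large $N$, some connected graph with $N$ patches contains patches $a,b$ with the following properties.*

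(i) *If $2^{-2^{cN}}\le\delta\le N^{-C}$, every maximizer has $x_b>0$ and $x_a=0$.*

(ii) *If $\delta$ is sufficiently small, every maximizer has $x_a>0$ and $x_b=0$.*

*The graph can be chosen with all degrees at most $C$. Alternatively, without the degree bound, it can be chosen so that $x_b\ge1-C/N$ in* (i) *and $x_a\ge1-C/N$ in* (ii).

Thus one patch can be the right place for almost all resources over exponentially many orders of magnitude of $\delta$, and still receive nothing in the limit.

Let $\mathcal S_G(\delta)$ be the family of supports of the maximizers. Call $\delta>0$ a *switching rate* if $\mathcal S_G$ is not constant on any neighborhood of $\delta$.

**Theorem 2** (No later switch) *There is an absolute constant $C$ such that every connected graph with $N$ patches has at most $2^{CN}$ switching rates, all lying between $2^{-2^{CN}}$ and $2^{2^{CN}}$.*

Let $\delta_N$ be the least switching rate among connected graphs with $N$ patches. The two theorems give, for large $N$,

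$$cN\le\log_2\log_2(1/\delta_N)\le CN.$$

The last theorem shows exactly how far the two-patch result extends among regular graphs. We write $e_i$ for the unit vector at patch $i$.

**Theorem 3** (Concentration at every rate) *For a connected regular graph $G$ the following are equivalent.*

(a) *For every $\delta>0$, the maximizers are exactly the vectors $e_i$, $i\in\Omega$.*

(b) *There are arbitrarily small $\delta$ for which some $e_i$ is a maximizer.*

(c) *$G$ is complete multipartite, with parts of a common size $\alpha\in\{1,2,3\}$.*

**Remark 1** The case $\alpha=1$ is the model of Liang and Zhang (2021), and we claim no novelty for it. The new assertions are the cases $\alpha=2,3$ and the exclusion of every other regular graph. For example, concentration is always optimal on $K_{3,3}$, but not on $K_{4,4}$. The degree alone does not decide the matter: concentration also fails on the triangular prism, which has the same order and degree as $K_{3,3}$.

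Section 3 collects estimates valid on every graph. Section 4 constructs the networks of Theorem 1. The three theorems are proved in Sects. 5, 6 and 7, and Sect. 8 discusses their scope.

## 3 Preliminaries

**Lemma 1** *The matrix $M=\operatorname{diag}(2u_i-x_i+\delta d_i)-\delta A$ has a nonnegative inverse. The function $U$ is smooth in $x$, and*

$$\partial U/\partial x_i=u_i\pi_i>0,\qquad \pi:=M^{-1}\mathbf 1.$$

*Proof* The off-diagonal entries of $M$ are nonpositive, and (1.2) gives $(Mu)_i=u_i^2>0$. Hence $M$ is a nonsingular M-matrix. The implicit function theorem gives $M\,\partial u/\partial x_i=u_ie_i$, and the formula follows from the symmetry of $M$. □

We write $f=O_*(g)$ if $|f|\le N^Cg$ for an absolute constant $C$. Put $\rho=\sqrt\delta$. For any $x\ge0$, put

$$y=Ax,\qquad F(x)=\sum_{i:\,x_i=0}\sqrt{y_i}.$$

**Lemma 2** *Let $1\le m=|x|\le N^2$ and $\delta\le1$. Set $r_i=(u_i-x_i)^+/\rho$. Obtain $\hat x$ from $x$ by replacing all entries at most $\delta^{1/4}$ with zero, and put $\hat y=A\hat x$. Then*

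$$u_i\ge x_i-N\delta,\qquad u_i\ge\rho\sqrt{(Au)_i}-N\delta\ge\rho\sqrt{y_i}-2N\delta, \tag{3.1}$$

$$r_i(r_i+x_i/\rho)\le(Au)_i\le y_i+O_*(\rho), \tag{3.2}$$

$$r_i\le\sqrt{\hat y_i}+O_*(\delta^{1/8}),\qquad r_i=O_*(\delta^{1/4})\ \text{ if }\hat x_i>0. \tag{3.3}$$

*Consequently,*

$$F(x)-2N^2\rho\le\frac{U(x,\delta)-m}{\rho}\le\sum_i r_i\le F(\hat x)+O_*(\delta^{1/8}). \tag{3.4}$$

*Proof* Equation (1.2) gives $u_i>x_i-\delta d_i$ and $(u_i+\delta d_i)^2\ge\delta(Au)_i$. The first inequality implies $(Au)_i\ge y_i-N^2\delta$, and (3.1) follows.

If $r_i>0$, substitute $u_i=x_i+\rho r_i$ into $u_i(u_i-x_i)\le\delta(Au)_i$. This gives the first inequality in (3.2), which is trivial if $r_i=0$. Evaluating (1.2) at a largest coordinate shows that $\max_i u_i\le m$. Hence $r_i\le\sqrt{Nm}$, and $u\le x+\rho r$ gives the second inequality.

Finally, (3.3) follows from (3.2) and $y_i\le\hat y_i+N\delta^{1/4}$. Summing (3.1) and (3.3) over the patches gives (3.4). □

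## 4 The network and its leading coefficient

### 4.1 Construction

Let $B\ge10$ be an absolute integer constant, to be fixed in Lemma 3. Given integers $n\ge3$ and $L\ge40B^2$, put

$$\mu=12B,\qquad T=\frac{L}{4B}\ge10B.$$

Begin with the *core patches* $p_0,\dots,p_n,q_1,\dots,q_n$ and a primed copy of each. A *bundle* of size $s$ between two core patches consists of $s$ new patches, called *links*, each adjacent to both. Insert the following bundles.

| Pairs of core patches | Size of each bundle |
|---|---|
| $p_{k-1}q_k$, $p_kq_k$ and their primed copies, $1\le k\le n$ | $4B$ |
| $p_{k-1}p_k$ and its primed copy, $1\le k\le n$ | $B$ |
| $q_kq_k'$, $1\le k\le n$ | $4B$ |
| $p_kp_k'$, $1\le k\le n-1$ | $2B$ |
| $p_np_n'$ | $7B$ |
| $p_0p_0'$ | $7B+1$ |

Every core patch has degree $\mu$, except that $p_0$ and $p_0'$ have degree $\mu+1$. Let $J$ be the bundle between $q_n$ and $q_n'$. Now add:

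- two adjacent patches $a,b$;
- $3L-2$ *satellites*, each adjacent to $a$ and $b$;
- a patch $j$ adjacent to $b$, to $2L-1$ satellites, and to all links in $J$;
- a patch $\ell$ adjacent to $a$ and to $2L$ satellites.

The resulting graph is connected, and its order is

$$N=(24B+4)n+12B+5+3L. \tag{4.1}$$

### 4.2 Repeated squaring

The bundle sizes are chosen so that the effect of the extra link at $p_0$ is squared at each step along the core.

**Lemma 3** *There is an absolute $B\ge10$ such that the following holds for all $n\ge3$. There are numbers $\bar x_v\in[2/5,3/5]$ on the core such that, with $t_i=\sqrt{\bar x_v+\bar x_w}$ for each link $i$ between $v$ and $w$,*

$$\sum_{i\sim v}\frac1{t_i}=\mu\quad\text{for every core patch }v, \tag{4.2}$$

$$0<\sigma:=\sum_{i\in J}\frac1{t_i}-4B\le2^{-2^{n-1}}. \tag{4.3}$$

*Proof* Give $p_k,p_k'$ the value $\frac12+s_k$ and $q_k,q_k'$ the value $\frac12+z_k$. Let

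$$\varphi(s)=(1+s)^{-1/2}-1=-\tfrac12s+\tfrac38s^2+O(s^3).$$

Near the origin, the equation $\varphi(s+z)+\varphi(s'+z)+\varphi(2z)=0$ has an analytic solution $z=Z(s,s')$, symmetric in $s$ and $s'$. Comparing coefficients gives

$$Z(s,s')=-\tfrac14(s+s')+O(s^2+s'^2),\qquad Z(0,s')=-\tfrac14s'+\tfrac{21}{128}s'^2+O(s'^3).$$

With $z_k=Z(s_{k-1},s_k)$, condition (4.2) holds at $q_k$ and $q_k'$. Define

$$W(s,s')=4\varphi\big(s+Z(s,s')\big)+\varphi(s+s')+\varphi(2s).$$

The remaining conditions in (4.2) are

$$\begin{aligned}
W(s_0,s_1)+6\varphi(2s_0)+B^{-1}(1+2s_0)^{-1/2}&=0,\\
W(s_k,s_{k-1})+W(s_k,s_{k+1})&=0\qquad(0<k<n),\\
W(s_n,s_{n-1})+6\varphi(2s_n)&=0.
\end{aligned} \tag{4.4}$$

The linear part of $W$ is $-3s$: the terms in $s'$ cancel. The coefficient of $s'^2$ is $-\frac{21}{64}+\frac3{32}+\frac38=\frac9{64}$. We may therefore write

$$W(s,s')=-sf_1(s,s')+s'^2f_2(s'),\qquad\varphi(2s)=-sf_3(s),$$

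with analytic functions satisfying $f_1(0,0)=3$, $f_2(0)=9/64$ and $f_3(0)=1$.

Fix $B\ge10$ so large that $0<f_3\le2$ on $[-1/B,1/B]$ and, for $0\le s,s'\le1/B$,

$$f_1\ge2,\qquad0<f_2\le1,\qquad\tfrac18(s+s')\le-Z(s,s')\le\tfrac12(s+s').$$

System (4.4) becomes

$$\begin{aligned}
s_0&=\frac{B^{-1}(1+2s_0)^{-1/2}+s_1^2f_2(s_1)}{f_1(s_0,s_1)+6f_3(s_0)},\\
s_k&=\frac{s_{k-1}^2f_2(s_{k-1})+s_{k+1}^2f_2(s_{k+1})}{f_1(s_k,s_{k-1})+f_1(s_k,s_{k+1})}\qquad(0<k<n),\\
s_n&=\frac{s_{n-1}^2f_2(s_{n-1})}{f_1(s_n,s_{n-1})+6f_3(s_n)}.
\end{aligned}$$

The right-hand sides map the box $\prod_{k=0}^n[0,B^{-2^k}]$ continuously into itself, so Brouwer's theorem gives a solution. The first equation gives $s_0>0$, and induction gives $s_k>0$ for all $k$. All $s_k$ and $|z_k|$ are at most $1/10$.

Finally, $\sigma=4B\varphi(2z_n)=4B|z_n|f_3(z_n)$ is positive and at most $8B^{1-2^{n-1}}\le2^{-2^{n-1}}$. □

### 4.3 Two competing distributions

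Extend $\bar x$ by zero outside the core. Put $t_i=T$ for the satellites and for $a,b,j,\ell$. Let $\Lambda$ be the set of links and satellites, and define

$$\Lambda_a=\Lambda\cup\{b,\ell\},\qquad\Lambda_b=\Lambda\cup\{a,j\},$$

$$x^h=\bar x+T^2e_h\quad(h=a,b),\qquad m=|\bar x|+T^2\in[1,N^2].$$

We say that $x\ge0$ has *type $h$* if $x_h>0$ and $x$ vanishes on $\Lambda_h$.

Multiplying (4.2) by $\bar x_v$ and summing shows that the $t_i$ of the links add up to $\mu|\bar x|$. Since $3L=\mu T$, we have

$$(Ax^h)_i=t_i^2\quad(i\in\Lambda_h),\qquad F(x^h)=\sum_{i\in\Lambda_h}t_i=\mu m. \tag{4.5}$$

So $x^a$ and $x^b$ tie at leading order. The next lemma controls all other distributions.

**Lemma 4** *For $x\ge0$ put $D(x)=\mu m+\mu|x|+\sigma x_j-2F(x)$. If $x$ has neither type, then $D(x)\ge1/2$. If $x$ has type $h$, then*

$$D(x)\ge\sum_{i\in\Lambda_h}\frac{(\sqrt{y_i}-t_i)^2}{t_i}.$$

*Proof* Let $I$ be the set of enriched patches in $\Lambda$. Obtain $x^\circ$ by deleting their resources, and put $y^\circ=Ax^\circ$. Patches in $\Lambda$ have degree at most $4$, and $8\sqrt s-\mu s\le16/\mu<1/4$ for $s\ge0$. Subadditivity of the square root gives

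$$2F(x)-\mu|x|\le2\sum_{i:\,x_i=0}\sqrt{y_i^\circ}-\mu|x^\circ|+\frac{|I|}4. \tag{4.6}$$

The vector $y^\circ$ vanishes on the core. Outside the core we use the identity

$$2\sqrt{y_i^\circ}=t_i+\frac{y_i^\circ}{t_i}-E_i,\qquad E_i:=\frac{(\sqrt{y_i^\circ}-t_i)^2}{t_i}.$$

By (4.2), (4.3) and $L/T=4B$,

$$\sum_{i\in\Lambda}\Big(t_i+\frac{y_i^\circ}{t_i}\Big)=\mu m-2T+\mu|x^\circ|-\frac{2(x_a+x_b)}T+\Big(\sigma-\frac1T\Big)x_j-4Bx_\ell.$$

Each $i\in I$ is absent from the sum in (4.6) and has $t_i\ge3/4$. Hence

$$D(x)\ge\frac{|I|}2+\sum_{i\in\Lambda\setminus I}E_i+\Gamma,$$

where

$$\Gamma=2T+\frac{2(x_a+x_b)+x_j}T+4Bx_\ell-2\sum_{\substack{i\in\{a,b,j,\ell\}\\x_i=0}}\sqrt{y_i^\circ}.$$

Here $y_a^\circ=x_b+x_\ell$, $y_b^\circ=x_a+x_j$, $y_j^\circ=x_b$ and $y_\ell^\circ=x_a$. There are four cases.

1. If $x_a,x_b>0$, the inequality $2\sqrt s\le T/2+2s/T$ gives $\Gamma\ge T$.
2. If $x_a=x_b=0$, the inequalities $2\sqrt{x_j}\le T+x_j/T$ and $2\sqrt{x_\ell}\le1+x_\ell$ give $\Gamma\ge T-1$.
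3. If $x_a>0=x_b$, then $\Gamma=E_b+E_\ell$ when $x_\ell=0$, and $\Gamma\ge T$ otherwise.
4. If $x_b>0=x_a$, then $\Gamma\ge E_a+E_j$ when $x_j=0$, and $\Gamma\ge T$ otherwise.

Since $y^\circ=y$ when $I$ is empty, the lemma follows. □

## 5 A late switch: Proof of Theorem 1

We keep the graph and the total $m$ of Sect. 4, and assume that

$$\varepsilon:=\delta^{1/16}+\sigma^{1/2}\le N^{-C_0}. \tag{5.1}$$

The absolute constant $C_0$ is taken so large that each of the finitely many error terms $O_*(\varepsilon)$ below is at most $1/(10N)$.

Put $g_a=j$ and $g_b=\ell$. Then $\Omega$ is the disjoint union of the core, $\{h\}$, $\Lambda_h$ and $\{g_h\}$, and all neighbors of $g_h$ lie in $\Lambda_h$. Define $\beta_h=(\sum_{i\sim g_h}t_i)^{1/2}$. Since $\beta_a^2\le2LT+5B$ and $\beta_b^2=2LT+T\le N^2$,

$$\beta_b-\beta_a\ge1/N. \tag{5.2}$$

**Proposition 1** *Assume* (5.1). *Every maximizer $x$ has a type $h\in\{a,b\}$, satisfies $x=x^h+O_*(\varepsilon)$ coordinatewise, and obeys*

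$$U(x,\delta)\le m+\rho\Big(\mu m+\frac{\sigma x_j}2\Big)+\delta^{3/4}\big(\beta_h+O_*(\varepsilon)\big). \tag{5.3}$$

*Proof* **Step 1: the maximizer is close to $x^a$ or $x^b$.** Since $U(x,\delta)\ge U(x^b,\delta)$, (3.4) and (4.5) give

$$\sum_i r_i\ge\mu m-O_*(\rho),\qquad F(\hat x)\ge\mu m-O_*(\delta^{1/8}). \tag{5.4}$$

As $|\hat x|\le m$, we obtain $D(\hat x)\le O_*(\varepsilon^2)$. By Lemma 4, $\hat x$ has a type $h$, and $\hat y_i=t_i^2+O_*(\varepsilon)$ on $\Lambda_h$.

These values determine $\hat x$. If $h=a$, then $\hat x_a=\hat y_\ell$ and $\hat x_j=\hat y_b-\hat y_\ell$. If $h=b$, then $\hat x_b=\hat y_j$ and $\hat x_\ell=\hat y_a-\hat y_j$. Each core patch belongs to a triple $p_{k-1},q_k,p_k$ or its primed copy, and the three pairwise sums on such a triple are values of $\hat y$ on links. Hence $\hat x$, and so also $x$, equals $x^h+O_*(\varepsilon)$.

**Step 2: the populations on $\Lambda_h$.** By (3.2), $r_i=O_*(\rho)$ on the core and at $h$, while $r_i\le t_i+O_*(\varepsilon)$ on $\Lambda_h$. Since $\hat y_{g_h}=0$, (3.3) gives $r_{g_h}=O_*(\varepsilon)$.

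Comparison of (5.4) with (4.5) now forces $r_i=t_i+O_*(\varepsilon)$ for each $i\in\Lambda_h$. Returning to (3.2), we find

$$x_i=\rho\,O_*(\varepsilon),\qquad u_i=\rho\big(t_i+O_*(\varepsilon)\big)\qquad(i\in\Lambda_h). \tag{5.5}$$

In particular,

$$(Au)_{g_h}=\rho\big(\beta_h^2+O_*(\varepsilon)\big). \tag{5.6}$$

**Step 3: $x$ vanishes on $\Lambda_h$.** By Step 1, (3.1), (5.5) and (5.6), every $u_i$ is at least $2\delta^{3/4}$. Therefore

$$(M\mathbf1)_i=2u_i-x_i\ge u_i-N\delta\ge\delta^{3/4}.$$

Lemma 1 gives $0<\pi_i\le\delta^{-3/4}$. The $i$th row of $M\pi=\mathbf1$ then yields

$$\frac{\partial U}{\partial x_i}=\frac{u_i\,\big(1+O_*(\delta^{1/4})\big)}{2u_i-x_i+\delta d_i}.$$

This is $\frac12+O_*(\varepsilon)$ on $\Lambda_h$ and $1+O_*(\varepsilon)$ at $h$. Moving a little resource from $\Lambda_h$ to $h$ would increase $U$. Hence $x$ vanishes on $\Lambda_h$ and has type $h$.

**Step 4: the upper bound.** On $\Lambda_h$ we have $y_i\ge1/2$, so (3.2) gives $r_i\le\sqrt{y_i}+O_*(\rho)$. By (3.2) and (5.6), $r_{g_h}\le\delta^{1/4}(\beta_h+O_*(\varepsilon))$. The other $r_i$ are $O_*(\rho)$. Therefore

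$$U(x,\delta)\le m+\rho F(x)+\delta^{3/4}\big(\beta_h+O_*(\varepsilon)\big).$$

Since $D(x)\ge0$, we have $F(x)\le\mu m+\sigma x_j/2$, and (5.3) follows. □

*Proof of Theorem 1* Let $N$ be large, and let $L_0$ be either $40B^2$ or $\lceil N/6\rceil$. Choose the largest $n$ for which (4.1) holds with an integer $L\ge L_0$. As $24B+4\equiv1\pmod3$, such an $n$ exists, $L<L_0+24B+4$, and $n\ge cN$ for an absolute $c>0$. By (4.3), condition (5.1) holds whenever $\delta\le N^{-17C_0}$.

(i) Apply (3.1) to $x^b$, first at the neighbors of $\ell$ and then at $\ell$. This gives $u_\ell\ge\beta_b\delta^{3/4}-O_*(\delta)$. Adding the bounds (3.1) for the other patches, we get

$$U(x^b,\delta)\ge m+\rho\mu m+\beta_b\delta^{3/4}-O_*(\delta).$$

Suppose that $\sigma^2\le\delta\le N^{-17C_0}$ and that some maximizer has type $a$. Since $\sigma\delta^{-1/4}\le\sigma^{1/2}\le\varepsilon$, comparison with (5.3) gives $\beta_b-\beta_a\le O_*(\varepsilon)$. This contradicts (5.2), so every maximizer has type $b$.

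(ii) Let $x(\theta)=x^a+\theta(e_j-e_a)$, which has type $a$ for small $\theta\ge0$. Then

$$\frac{d}{d\theta}F(x(\theta))\Big|_{\theta=0+}=\frac12\Big(\sum_{i\sim j}\frac1{t_i}-\sum_{i\sim a}\frac1{t_i}\Big)=\frac12\Big(4B+\sigma+\frac{2L}T-\frac{3L}T\Big)=\frac\sigma2>0.$$

Fix $\theta$ with $F(x(\theta))>\mu m$. A maximizer of type $b$ has $x_j=0$, so (5.3) bounds its population by $m+\rho\mu m+O_*(\delta^{3/4})$. By (3.4), this is less than $U(x(\theta),\delta)$ for all sufficiently small $\delta$. For such $\delta$, every maximizer has type $a$.

Now rescale to total resource $1$. Since $1\le m\le N^2$ and $\sigma^2\le2^{-2^n}$, the range obtained in (i) contains $[2^{-2^{cN}},N^{-17C_0-2}]$.

If $L_0=40B^2$, all degrees are bounded by an absolute constant. If $L_0=\lceil N/6\rceil$, then $T\ge N/(24B)$ and $|\bar x|\le N$, so Proposition 1 gives $x_h/m\ge1-C/N$. □

## 6 Bounds for switching rates: Proof of Theorem 2

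We use the following case of effective quantifier elimination (Basu et al. 2006, Theorem 14.16).

> Let $\Psi(X,Y)$ be a Boolean combination of sign conditions on $s$ integer polynomials in $X\in\mathbb R^k$ and at most two further variables $Y$. Suppose their degrees are at most $\Delta$, where $\Delta\ge2$, and their coefficients have bit length at most $\tau$. Then $\exists X\,\Psi(X,Y)$ is equivalent to a Boolean combination of sign conditions on $(s\Delta)^{O(k)}$ integer polynomials in $Y$, of degree $\Delta^{O(k)}$ and coefficient bit length $\tau\Delta^{O(k)}$.

For nonempty $S\subset\Omega$, let $\Psi_S(\delta,V)$ assert the existence of $x,u,v,w\in\mathbb R^N$ satisfying (1.2) and

$$\sum_i x_i=1,\quad\sum_i u_i=V,\quad u_iv_i^2=1\ (i\in\Omega),\quad x_iw_i^2=1\ (i\in S),\quad x_i=0\ (i\notin S).$$

For $\delta>0$, this says that some distribution with support $S$ has total population $V$. By summing squares, we replace the system with one equation of degree at most $6$ and coefficient bit length $O(\log N)$. Hence $\Psi_S$ has a quantifier-free form in which the number of polynomials, their degrees and their bit lengths are all $2^{O(N)}$.

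Now $S\in\mathcal S_G(\delta)$ if and only if

$$\exists V\,\Big[\Psi_S(\delta,V)\wedge\neg\exists V'\Big(V'>V\wedge\bigvee_{S'}\Psi_{S'}(\delta,V')\Big)\Big].$$

Eliminate $V'$ and then $V$. Both steps have $k=1$, so all three bounds remain $2^{O(N)}$.

Taking all $S$ together, we obtain $2^{O(N)}$ nonzero integer polynomials in $\delta$, of degree and bit length $2^{O(N)}$, whose signs determine $\mathcal S_G(\delta)$. Every switching rate is a root of one of them, which bounds the number of switching rates. By Cauchy's bound, the nonzero roots of an integer polynomial with coefficient bit length $\tau$ have modulus between $2^{-\tau-1}$ and $2^{\tau+1}$. This proves Theorem 2. □

## 7 Regular networks: Proof of Theorem 3

Let $G$ have degree $d$. Clearly (a) implies (b).

### 7.1 Proof that (b) implies (c)

We have $F(e_i)=d$. Hence (b) and (3.4) imply that $F(x)\le d$ whenever $|x|=1$.

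Let $v,w$ be distinct nonadjacent patches. If $w$ had a neighbor not adjacent to $v$, then for small $\theta>0$,

$$F\big((1-\theta)e_v+\theta e_w\big)\ge d\sqrt{1-\theta}+\sqrt\theta>d.$$

Thus nonadjacent patches have the same neighbors. It follows that $G$ is complete multipartite, with parts of size $\alpha=N-d$. For $v,w$ in different parts,

$$d\ge F\big(\tfrac12e_v+\tfrac12e_w\big)=d-\alpha+\sqrt2\,(\alpha-1).$$

Hence $\alpha\le2+\sqrt2<4$.

### 7.2 Proof that (c) implies (a)

By scaling, take $\delta=1$ and let $m$ be arbitrary. Let $x$ be a maximizer, with total population $V$. By Lemma 1, no distribution of smaller total has population $V$. We show that such a distribution exists if two patches are enriched.

For a part $P$, put $z_P=V-\sum_{i\in P}u_i>0$. Equation (1.2) reads

$$x_i=u_i+d-\frac{z_P}{u_i}\qquad(i\in P). \tag{7.1}$$

Conversely, any positive vector $u$ of sum $V$ for which these numbers are nonnegative is the equilibrium of the distribution that they define.

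Suppose first that two patches $i,k$ in the same part are enriched. Replace $u_i,u_k$ by $u_i+\theta,u_k-\theta$. All $z_P$ stay fixed, only $x_i$ and $x_k$ change, and $x_i+x_k$ is strictly concave in $\theta$. A small $\theta$ of suitable sign lowers the total resource, a contradiction. So each part contains at most one enriched patch.

Define $t>0$ by $t^2+Nt=V$, and put

$$R=t+\frac d2,\qquad K=t+d,\qquad\xi_P=\sum_{i\in P}u_i-\alpha t.$$

Then $\sum_P\xi_P=t^2$ and $z_P=Kt-\xi_P$. By (7.1),

$$u_i\ge\sqrt{R^2-\xi_P}-\frac d2\qquad(i\in P),$$

with equality exactly when $x_i=0$. Summing over $P$ shows that $\xi_P\ge0$, with equality exactly when $P$ has no resources.

Thus $\alpha-1$ patches of $P$ have population $\sqrt{R^2-\xi_P}-d/2$. The remaining patch has population $t+w(\xi_P)$ and resource $X(\xi_P)$, where

$$w(\xi)=\xi+(\alpha-1)\big(R-\sqrt{R^2-\xi}\big),$$

$$X(\xi)=H(w(\xi),\xi),\qquad H(w,\xi)=w+\frac{Kw+\xi}{t+w}.$$

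Conversely, these formulas turn any nonnegative family $(\xi_P)$ of sum $t^2$ into an equilibrium with population $V$ and total resource $\sum_PX(\xi_P)$.

**Lemma 5** *If $\alpha\le3$, $\xi,\eta>0$ and $\xi+\eta\le t^2$, then $X(\xi+\eta)<X(\xi)+X(\eta)$.*

*Proof* Put $w_1=w(\xi)\ge\xi$, $w_2=w(\eta)\ge\eta$ and $Q=(t+\xi)(t+\eta)$. Direct subtraction gives

$$\begin{aligned}
X(\xi)+X(\eta)-H(w_1+w_2,\xi+\eta)
&=\frac1{t+w_1+w_2}\left[\frac{(Kw_1+\xi)w_2}{t+w_1}+\frac{(Kw_2+\eta)w_1}{t+w_2}\right]\\
&\ge\frac{Kw_1w_2}{(t+w_1)(t+w_2)}\ge\frac{K\xi\eta}Q.
\end{aligned}$$

Let $R_1,R_2,R_3$ be the square roots of $R^2-\xi$, $R^2-\eta$ and $R^2-\xi-\eta$, and put $\kappa=R_1+R_2-R-R_3$. Then

$$w(\xi+\eta)=w_1+w_2+(\alpha-1)\kappa.$$

From $R_1^2+R_2^2=R^2+R_3^2$ and $R_1^2R_2^2=R^2R_3^2+\xi\eta$ we obtain

$$0<\kappa=\frac{2\xi\eta}{(R_1R_2+RR_3)(R_1+R_2+R+R_3)}\le\frac{\xi\eta}{2RR_3(R+R_3)}. \tag{7.2}$$

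Also $R_1+R_2\le\sqrt{(R+R_3)^2+(R-R_3)^2}$, which gives

$$\kappa\le\tfrac12(R-R_3). \tag{7.3}$$

For $w\ge w_1+w_2$ we have $(t+w)^2\ge Q$, and so $\partial_wH(w,\xi+\eta)\le1+Kt/Q$. It therefore suffices to prove

$$(\alpha-1)\,\kappa\,(Q+Kt)<K\xi\eta. \tag{7.4}$$

This is immediate if $\alpha=1$. Otherwise $d\ge\alpha\ge2$. Since $R_3^2\ge td+d^2/4$, we have $t\le R_3^2/2$ and $R_3\ge d/2$. The latter gives

$$R(R+R_3)\ge(t+d/2)(t+d)\ge t^2+2t+d.$$

Consequently

$$Q+Kt\le\xi\eta+t(t^2+2t+d)\le\xi\eta+\tfrac12R_3^2R(R+R_3).$$

Apply (7.3) to the first term and (7.2) to the second:

$$2\kappa(Q+Kt)\le(R-R_3)\xi\eta+\tfrac12R_3\xi\eta<K\xi\eta.$$

As $\alpha-1\le2$, this proves (7.4). □

If two parts were enriched, we could replace their values $\xi,\eta$ by $\xi+\eta,0$. This preserves $V$ and, by Lemma 5, lowers the total resource. Hence every maximizer is concentrated in one patch. A maximizer exists by compactness, and $G$ is vertex-transitive, so every concentrated distribution is a maximizer. This proves Theorem 3. □

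## 8 Discussions

Every connected network has a small-diffusion regime in which the optimal supports no longer change. Theorems 1 and 2 show that the range of $\delta/m$ on which this is guaranteed for all networks of $N$ patches is doubly exponentially small, even when degrees are bounded. An extension of the small-diffusion theory of Nagahara et al. (2021) to general networks cannot have a better threshold without further hypotheses on the graph.

Theorem 1 concerns the location of the resources. Near the switch, the two designs support almost equal populations. Indeed, by (3.4), the maximum of $F$ already approximates the optimal value of $(U-m)/\sqrt\delta$ at polynomially small $\delta$.

Several questions remain open. The cancellation in Lemma 3 uses cycles, and we do not know whether trees admit equally late switches. We do not claim that Theorem 2 is sharp for the largest switching rate or for the number of switches. Finally, Theorem 3 assumes regularity, and a classification without this assumption would be of interest.
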